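# Stochastic No-regret Learning for General Games with Second-order Variance Reduction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give stochastic learning dynamics for general $N$-player games in which, with high probability, every player's average regret after $T$ rounds is $\tilde O(\sqrt N/T)$, while the total cost of evaluating losses grows only like $T^{2/3}$. The variance-reduced dynamics of Zhou, Kong and Li (ZKL23) have individual rate $T^{-3/4}$ and a cost linear in $T$.

Let $A$ be the number of actions and Cost the price of one exact loss vector. Up to logarithms and powers of $N$, the dynamics reach a strong $\epsilon$-coarse correlated equilibrium at query cost $\text{Cost}+\text{Cost}^{2/3}A^{1/3}/\epsilon^{2/3}$, in place of $\text{Cost}+\text{Cost}^{2/3}A^{2/3}/\epsilon^{4/3}$. Counting all arithmetic adds $A^{3/2}/\epsilon$. The main tool is a sampled Jacobian of the game that is maintained along the whole trajectory.

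## 1 INTRODUCTION

How much of a game must its players evaluate in order to learn it? When all of them have small regret, their average play is close to a coarse correlated equilibrium (CCE). The expense of getting there depends on the number of rounds and on the price of the feedback in each round.

With exact feedback, few rounds suffice. Optimistic mirror descent (OMD) and its relatives have $O(T^{1/4})$ individual regret (RS13; SALS15). This was improved to polylogarithmic (DFG21), and recently to a constant (LFO26; ALM26; SP26). However, the price Cost of an exact loss vector can be as large as $A^N$. Sampling one action per opponent lowers the price to $A$, but the standard guarantee then needs about $\epsilon^{-2}$ rounds.

Variance reduction mixes the two kinds of feedback. It solves two-player zero-sum games in time $\tilde O(\text{Cost}+\sqrt{A\,\text{Cost}}/\epsilon)$ (CJST19; AM21). Zhou, Kong and Li (ZKL23) carried the method to general games. The leading term of their running time is $N^{7/2}\sqrt{A\,\text{Cost}}/\epsilon$ for a weak $\epsilon$-CCE and $N^{7/3}A^{2/3}\text{Cost}^{2/3}/\epsilon^{4/3}$ for a strong one. They ask whether a stochastic method can attain the rate $1/\epsilon$ for strong CCE.

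**Contributions.** We answer this question up to logarithms, and then go below the square-root bound that the zero-sum results suggest. Theorem 2 gives individual regret $\tilde O(\sqrt N)$ with high probability. For any $K\ge2$, each player needs only $K$ exact loss vectors and $\tilde O(N^2AT^2/K^2)$ entries of its own loss table.

For a comparison, ignore $N$ and logarithms, and put $\Lambda=A/(\epsilon^2\text{Cost})\ge1$. Plain sampling costs $\Lambda\cdot\text{Cost}$, and the square-root bound is $\Lambda^{1/2}\text{Cost}$. Our query cost for strong CCE in general games is
$$\Lambda^{1/3}\,\text{Cost}.$$
The full running time is never above the square-root bound, and is polynomially below it when $\text{Cost}\gg A^2$ and $\Lambda\gg1$.

There are two technical ingredients. The first is a version of OMD whose strategies move little at every time scale, whatever feedback it receives. The second is an estimator that uses this property to track the Jacobian of the loss, so that the same samples serve the entire run.

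Sections 2 and 3 cover related work and notation. Section 4 presents the learner, and Section 5 the estimator. Section 6 combines them. Proofs not given in the text are in the appendices.

## 2 RELATED WORK

**Comparisons to existing algorithms.** Table 1 lists the closest bounds. As an example, take a dense four-player game, so that $\text{Cost}=A^4$, and let $\epsilon=A^{-2}$. Our running time is $\tilde O(A^{13/3})$. Plain sampling takes $A^5$, the methods of (ZKL23; SP26) take $A^6$, and the square-root bound would be $A^{9/2}$. Centralized ellipsoid methods (PR08) use a number of exact queries polynomial in $N$ and $A$, and remain preferable at extremely high accuracy.

| Method | Games | Query cost | Time |
|---|---|---|---|
| (CJST19; AM21) | two-player zero-sum | $\sqrt{A\,\text{Cost}}/\epsilon$ | same |
| (KOS26) | two-player zero-sum | $\text{Cost}/\epsilon^{2/3}$ | – |
| Plain sampling (GK95; LWZ25) | general | $A/\epsilon^2$ | same |
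| (DFG21; SP26) | general | $\text{Cost}/\epsilon$ | same |
| (ZKL23) | general | $\text{Cost}^{2/3}A^{2/3}/\epsilon^{4/3}$ | same |
| **This paper** | general | $\text{Cost}^{2/3}A^{1/3}/\epsilon^{2/3}$ | same plus $A^{3/2}/\epsilon$; also $\sqrt{A\,\text{Cost}}/\epsilon$ |

Table 1: Complexity of a strong $\epsilon$-CCE. Logarithms and powers of $N$ are omitted, as is an additive Cost for the variance-reduced methods.

**Variance reduction.** Jin et al. (JKSW25) reuse samples to obtain a trade-off of the same shape as ours for zero-sum games over Euclidean balls. Their framework reuses samples whose distribution does not depend on the iterates. Karmarkar et al. (KOS26) maintain a model of a payoff matrix weighted by square roots of the strategies, and control its drift by regularizing towards several earlier points. We borrow both of these ideas.

The game results in these two works concern a fixed matrix and a monotone problem. General games are not monotone, and with three or more players the Jacobian is itself a changing expectation over the other players' actions. Our estimator also draws on sampling from the difference (CJST19), entrywise sparsification (AMc07), multilevel Monte Carlo (Gil08), second-order control variates (GLB18) and truncated matrix means (Min18).

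**Fast learning in games.** Slowing down a player whose regret is very negative is the principle of cautious optimism (SPF25). We implement it by restarts. The use of Hellinger distance to obtain a $\sqrt N$ dependence follows (SP26), whose full-information regret $O(\sqrt N\log A)$ is smaller than ours by logarithmic factors.

## 3 PRELIMINARY

**Basics of game.** There are $N\ge2$ players. Player $i$ has an action set $\mathcal A_i$ of size at most $A$, where $A\ge2$, and a loss $F_i:\mathcal A=\prod_j\mathcal A_j\to[0,1]$. A strategy profile $x$ induces the product distribution $P_x$ on $\mathcal A$. When player $i$ is fixed and $\nu$ is a signed measure on $\mathcal A$, we write
$$F(\nu)=\sum_a\nu(a)F_i(\cdot,a_{-i})\in\mathbb R^{\mathcal A_i}.$$

A *pure query* returns one value $F_i(a)$. It has query cost 1 and takes $O(N)$ time. An *exact query* returns $F(P_x)$ for a profile $x$. Its query cost and its time are both Cost. We assume $\text{Cost}\ge NA$, as the parameter choice in (ZKL23) does. As in that paper, players see each other's mixed strategies after each round and query only their own losses. Time is counted in real arithmetic operations.

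**Notation.** The horizon $T\ge2$ is a power of two. Put
$$L=1+\log_2T,\quad H=1+L\log A,\quad M=L(6H+2L+6),\quad E=4L^2M.$$
The notation $\tilde O$ hides powers of $\log(NAT/\delta)$, where $\delta\in(0,1/2)$ is a failure probability. Matrix norms are operator norms. Roots and quotients of vectors are taken coordinatewise.

For distributions $p,q$, let $d(p,q)=\|\sqrt p-\sqrt q\|_2$ and $\|v\|_{(p)}^2=\sum_ap(a)v(a)^2$. For profiles, let $d(x,y)^2=\sum_jd(x_j,y_j)^2$. With $d=d(p,q)$, we use the standard inequalities
$$d^2\le\min\{2,\mathrm{KL}(p\|q)\},\quad \|p-q\|_1\le2d,\quad \sum_a\frac{(p-q)^2}{p+q}\le2d^2,\quad d(P_x,P_y)\le d(x,y).\tag{1}$$
Writing $\sqrt q=\sqrt p+(\sqrt q-\sqrt p)$ also gives
$$\|v\|_{(q)}\le\|v\|_{(p)}+d\|v\|_\infty,\qquad|\langle v,p-q\rangle|\le2d\|v\|_{(p)}+d^2\|v\|_\infty.\tag{2}$$

**No-regret learning.** In round $t$ the profile $\sigma^t$ is played, and player $i$ has loss vector $\ell^t=F(P_{\sigma^t})$. Its regret after $n$ rounds is
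$$R_i(n)=\max_{u\in\Delta(\mathcal A_i)}\sum_{t=1}^n\langle\ell^t,\sigma_i^t-u\rangle.$$
For $t\le0$, let $\sigma^t$ be the uniform profile.

**Coarse correlated equilibrium.** The gain of player $i$ under a distribution $\zeta$ on $\mathcal A$ is $\max_{a_i'}\mathbb E_{a\sim\zeta}[F_i(a)-F_i(a_i',a_{-i})]$. Following (ZKL23), $\zeta$ is a *strong* $\epsilon$-CCE if every gain is at most $\epsilon$, and a *weak* $\epsilon$-CCE if the gains sum to at most $\epsilon$. Linearity gives the usual connection with regret.

**Lemma 1.** *The gain of player $i$ under $\frac1T\sum_{t=1}^TP_{\sigma^t}$ is $R_i(T)/T$.*

## 4 OPTIMISTIC MIRROR DESCENT WITH DELAYED ANCHORS

Old samples stay useful only if the strategies are stable over long stretches as well as short ones. We therefore define the *movement* of player $j$ in round $t$ as
$$\mu_j^t=\sum_{l=0}^{L-1}2^{-l}d(\sigma_j^t,\sigma_j^{t-2^l})^2.$$
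Algorithm 1 controls it by anchoring each step to the strategies played $1,2,4,\dots$ rounds earlier.

---

**Algorithm 1** OMD with delayed anchors, with parameter $G\ge1$

For phases $r=0,\dots,L-1$, stopping when $T$ rounds have been played:

1. Set $\tau_r=2^{-r}/(8G)$. Number the rounds of this phase $k=1,2,\dots$. For $k\le0$, let $x^k$ be uniform and $g^k=0$.
2. In round $k$, play
$$x^k=\arg\min_{x\in\Delta(\mathcal A_i)}\Big\{\tau_r\langle2g^{k-1}-g^{k-2},x\rangle+\sum_{l=0}^{L-1}2^{-l}\mathrm{KL}(x\|x^{k-2^l})\Big\}$$
and receive a feedback vector $g^k$.
3. End the phase as soon as $\Gamma_k:=\sum_{s=1}^k\sum_{l=0}^{L-1}2^{-l}d(x^s,x^{s-2^l})^2\ge6H$.

If all phases end, play uniformly in the remaining rounds.

---

The minimizer is a weighted geometric mean of the anchors followed by an exponential-weights step, so it takes $O(AL)$ time to compute.

### 4.1 THEORETICAL ANALYSIS

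In the following statement, $g^t$ denotes the feedback in round $t$ of the whole run.

**Theorem 1.** *Suppose that player $i$ follows Algorithm 1.*

*(a) For every feedback sequence, its strategies have full support and $\sum_{t\le T}\mu_i^t\le M$.*

*(b) Suppose in addition that*
$$\max_t\|g^t\|_\infty\le G,\qquad\sum_{t=2}^T\|g^t-g^{t-1}\|_{(\sigma_i^t)}^2\le G^2.\tag{3}$$
*Then $\sum_{t=1}^n\langle g^t,\sigma_i^t-u\rangle\le8GH$ for all $n\le T$ and $u\in\Delta(\mathcal A_i)$.*

Part (a) is unconditional, so the estimator can rely on it without circularity.

## 5 SECOND-ORDER MONTE-CARLO ESTIMATOR

Fix player $i$. All strategies in this section have full support.

Suppose that exact queries are $\lambda$ rounds apart. Changes of the loss must then be predicted to within $1/\lambda$ times the distance moved. Direct sampling spends about $\lambda^2$ samples on this between any two exact queries. An estimate of the Jacobian in operator norm predicts changes in all directions at once. We show that, up to factors of $N$ and logarithms, the equivalent of $\lambda^2$ samples maintains it for the whole run.

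**Lemma 2** (Mean estimation). *Let $X$ be a random $m_1\times m_2$ matrix of rank at most one, with $\|\mathbb EXX^\top\|\le V$ and $\|\mathbb EX^\top X\|\le V$. Let $\rho>0$ and $\beta\in(0,1/2)$. Using $O(V\rho^{-2}\log((m_1+m_2)/\beta))$ independent copies of $X$, one can estimate $\mathbb EX$ within $\rho$ with probability at least $1-\beta$. No copies are used if $V\le\rho^2$.*

A *$V$-sampler* for a signed measure $\nu$ is a random pair $(a,Z)\in\mathcal A\times\mathbb R$ such that $\mathbb EZ^2\le V$ and $\mathbb E[Z\phi(a)]=\sum_{a'}\nu(a')\phi(a')$ for every function $\phi$. Apply Lemma 2 to each coordinate of $ZF_i(\cdot,a_{-i})$, using the same samples. This estimates $F(\nu)$ within $\rho$ in $\ell_\infty$, except with probability $A\beta$. It uses $\tilde O(V/\rho^2)$ samples, each requiring at most $A$ pure queries.

We write $\mathrm{Est}(\text{target},\rho)$ for either the matrix or the vector procedure, run with fresh randomness and $\beta=\delta/(4NAT)$. When $V=0$ the target is zero, and we also allow $\rho=0$.

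**Linearization.** Let $P_x^{ij}$ be the product of the strategies of the players other than $i$ and $j$. The *weighted Jacobian* $B(x)$ has rows $a_i$ and columns $(j,a_j)$ with $j\ne i$:
$$B(x)_{a_i,(j,a_j)}=\sqrt{x_i(a_i)x_j(a_j)}\,\sum_cP_x^{ij}(c)F_i(a_i,a_j,c).$$
For profiles $x,y$ with midpoint $m=(x+y)/2$, put
$$\eta_{x,y}=\Big(\frac{y_j-x_j}{\sqrt{m_j}}\Big)_{j\ne i},\qquad\nu_{x,y}(a)=P_y(a)-P_x(a)-P_m(a)\sum_{j=1}^N\frac{(y_j-x_j)(a_j)}{m_j(a_j)}.$$
The summand $j=i$ contributes nothing to $F$, since $y_i-x_i$ sums to zero. Together with (1), this gives
$$F(P_y-P_x)=\frac{B(m)\eta_{x,y}}{\sqrt{m_i}}+F(\nu_{x,y}),\qquad\|\eta_{x,y}\|_2\le2d(x,y).\tag{4}$$

For an interval $J$ of rounds, define the *oscillation*
$$o_j(a)=\max_{t\in J}\sqrt{\sigma_j^t(a)}-\min_{t\in J}\sqrt{\sigma_j^t(a)},\qquad\omega_j(J)=\|o_j\|_2^2,\qquad\omega(J)=\sum_j\omega_j(J).$$

**Lemma 3** (Variance bounds for vectors). *Let $D=d(x,y)$.*

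*(a) $P_y-P_x$ has a $4\min\{1,D^2\}$-sampler.*

*(b) If $D\le1$, then $\nu_{x,y}$ has a $4D^4$-sampler.*

*(c) If $\bar\sigma$ is the average of the profiles $\sigma^t$, $t\in J$, then $\frac1{|J|}\sum_{t\in J}P_{\sigma^t}-P_{\bar\sigma}$ has a $144\min\{1,\omega(J)\}^2$-sampler.*

**Lemma 4** (Variance bound for the Jacobian). *One pure query yields a random matrix with mean $B(y)-B(x)$ that satisfies Lemma 2 with $V=216NA\,d(x,y)^2$. The same holds for the mean $B(x)$, with $V=NA$.*

*Proof.* Write $d_j=d(x_j,y_j)$, $D=d(x,y)$, $\Delta_j=|\sqrt{y_j}-\sqrt{x_j}|$ and $\underline x_j=\min\{x_j,y_j\}$. Define the distribution $q_j=(x_j+y_j+\Delta_j^2/d_j^2)/3$, or $q_j=x_j$ if $d_j=0$. All functions below are evaluated at the relevant coordinates of $a\in\mathcal A$. Draw $a$ from
$$Q=\frac{q_i}{N-1}\sum_{j\ne i}\frac{q_j\Pi_j}2,\qquad\Pi_j=P_x^{ij}+P_y^{ij}.$$
For $j,k\ne i$ we have $3q_k\Pi_k\ge x_kP_x^{ik}+y_kP_y^{ik}=x_jP_x^{ij}+y_jP_y^{ij}\ge\underline x_j\Pi_j$. Hence, for each $j\ne i$,
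$$Q\ge q_i\underline x_j\Pi_j/6\qquad\text{and}\qquad Q\ge q_iq_j\Pi_j/(2N).\tag{5}$$

Put $\psi_j=\sqrt{y_iy_j}P_y^{ij}-\sqrt{x_ix_j}P_x^{ij}$. Let $X$ have entry $F_i(a)\psi_j/Q$ in position $(a_i,(j,a_j))$ for each $j\ne i$, and zeros elsewhere. It has at most one nonzero row, and its mean is $B(y)-B(x)$.

Both square roots in $\psi_j$ lie between $\sqrt{\underline x_i\underline x_j}$ and $(\sqrt{\underline x_i}+\Delta_i)(\sqrt{\underline x_j}+\Delta_j)$. Also $\max\{x_i,y_i\}\le3q_i$ and $\Delta_k^2\le3d_k^2q_k$ for every $k$. Therefore
$$|\psi_j|\le\sqrt{3q_i\underline x_j}\,|P_y^{ij}-P_x^{ij}|+d_i\sqrt{3q_i\underline x_j}\,\Pi_j+3d_j\sqrt{q_iq_j}\,\Pi_j.$$
Apply the first bound in (5) to the first two terms and the second bound to the third. Summing over the actions $c$ of the remaining players and using (1), we obtain for every $a_i,a_j$
$$\sum_c\frac{\psi_j^2}Q\le54\sum_c\Big[\frac{(P_y^{ij}-P_x^{ij})^2}{\Pi_j}+(d_i^2+Nd_j^2)\Pi_j\Big]\le108(D^2+Nd_j^2)=:V_j.$$

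The column block $X_j$ belonging to player $j$ has at most one nonzero entry. So $\mathbb EX_jX_j^\top$ and $\mathbb EX_j^\top X_j$ are diagonal, with entries at most $AV_j$. This gives $\|\mathbb EXX^\top\|\le A\sum_jV_j$. For a unit vector $v=(v_j)_j$,
$$(\mathbb E\|Xv\|_2^2)^{1/2}\le\sum_j\sqrt{AV_j}\,\|v_j\|_2\le\Big(A\sum_jV_j\Big)^{1/2},$$
so $\|\mathbb EX^\top X\|$ obeys the same bound. Finally, $\sum_jV_j\le216ND^2$.

For $B(x)$, take $Q=P_x$ and $\psi_j=\sqrt{x_ix_j}P_x^{ij}$. The same argument applies with $V_j=1$. □

**The estimator.** Let $n_t$ be the largest power of two dividing $t$, and put $t^\pm=t\pm n_t$. In round $t$ we estimate the total loss over the block $(t^-,t]$. This estimate replaces the earlier estimates for its sub-blocks, which keeps errors from accumulating.

The parameters are powers of two $1\le\kappa\le\lambda\le T$. The threshold $\kappa$ saves arithmetic by skipping the Jacobian on short blocks. Let $b_t=\min\{n_t,\lambda\}$, let $J_t=(t-b_t,t]$, and let $\bar\sigma^t$ be the average profile over $J_t$. Define
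$$\gamma_t=\frac1{b_t}\sum_{s\in J_t}P_{\sigma^s}-P_{\bar\sigma^t},\qquad\theta_t=\min\{1,\omega(J_t)\}.$$
Let $U_t$ be the set of multiples of $b_t$ in $(t^-,t]$, and let $\Omega_t=\sum_{s\in U_t}\theta_s$. The intervals $J_s$, $s\in U_t$, have length $b_t$ and partition $(t^-,t]$. Thus
$$S_t:=\sum_{s\in(t^-,t]}\ell^s=b_t\sum_{s\in U_t}F(P_{\bar\sigma^s})+F\Big(b_t\sum_{s\in U_t}\gamma_s\Big).\tag{6}$$
The last measure has a $144b_t^2\Omega_t^2$-sampler: choose $s$ with probability $\theta_s/\Omega_t$, use Lemma 3(c), and multiply $Z$ by $b_t\Omega_t/\theta_s$. Terms with $\theta_s=0$ vanish.

---

**Algorithm 2** Feedback for player $i$

**Initialize:** Set $\bar\sigma^0=m^0=\sigma^0$ and query $f_0=F(P_{\sigma^0})$ exactly. If $\kappa<\lambda$, set $\hat B_0=\mathrm{Est}(B(m^0),1/(L\lambda))$.

**After round $t$:** Put $x=\bar\sigma^{t^-}$, $y=\bar\sigma^t$, $m^t=(x+y)/2$, $D_t=d(x,y)$ and $\rho=1/n_t$.

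1. If $\kappa<\lambda$ and $n_t\ge\kappa$, set $\hat B_t=\hat B_{t^-}+\mathrm{Est}\big(B(m^t)-B(m^{t^-}),\,1/(L\lambda)\big)$.
2. Compute $f_t$ by the first rule that applies.
   - (a) If $n_t\ge\lambda$, query $f_t=F(P_y)$ exactly.
   - (b) If $n_t<\kappa$ or $D_t>1$, set $f_t=f_{t^-}+\mathrm{Est}\big(F(P_y-P_x),\,\rho\min\{1,D_t\}\big)$.
   - (c) Otherwise compute $\varphi=\mathrm{Est}(F(P_y-P_x),\rho)$ and
   $$p=\hat B_t\eta_{x,y}/\sqrt{m_i^t}+\mathrm{Est}(F(\nu_{x,y}),\,\rho D_t).$$
   Clip each $p(a)$ to $[\varphi(a)-\rho,\varphi(a)+\rho]$, and set $f_t=f_{t^-}+p$.
3. Set $\hat S_t=b_t\sum_{s\in U_t}f_s+\mathrm{Est}\big(F(b_t\sum_{s\in U_t}\gamma_s),\,\sqrt{\Omega_t}\big)$.
4. Return $g^t=\hat S_t-\sum_{s:\,s^+=t}\hat S_s$.

---

The clipping in 2(c) protects actions of small probability, about which the weighted Jacobian says little.

Call the play *stable* if, on every execution, all strategies have full support and $\sum_{t\le T}\mu_j^t\le2M$ for every $j$. The strategies may depend arbitrarily on the past.

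**Lemma 5** (Accuracy). *There is an absolute constant $C_0$ with the following property. Under stable play, with probability at least $1-\delta/N$, condition (3) holds with $G=C_0L^{3/2}E\sqrt N$, and*
$$\Big|\sum_{t=1}^n\langle g^t-\ell^t,\sigma_i^t-u\rangle\Big|=O(\sqrt{LN}\,E^{3/2})\quad\text{for all }n\le T,\ u\in\Delta(\mathcal A_i).$$

**Lemma 6** (Cost). *Under stable play, Algorithm 2 makes $1+T/\lambda$ exact queries and $\tilde O(N^2A\lambda^2+(\kappa-1)AT)$ pure queries. It makes no pure queries if $\lambda=1$. Its running time is*
$$\tilde O\big(T\,\text{Cost}/\lambda+NA\kappa T+N^3A\lambda^2+NA^2T/\kappa\big),$$
*and the last two terms are absent if $\kappa=\lambda$.*

## 6 REGRET UPPER BOUNDS AND TIME COMPLEXITY TO APPROXIMATE CCE

Combining the learner with the estimator gives the main result.

**Theorem 2.** *Let every player run Algorithm 1 with $G=C_0L^{3/2}E\sqrt N$ and with feedback from Algorithm 2. For any choice of $\kappa,\lambda$, with probability at least $1-\delta$,*
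$$R_i(n)=O(\sqrt N\,L^7\log^2A)\qquad\text{for all players }i\text{ and all }n\le T.$$
*The parameters can be chosen so that each player meets any one of the following budgets on every execution:*

1. *at most $K$ exact queries and $\tilde O(N^2AT^2/K^2)$ pure queries, for any given integer $K\ge2$;*
2. *query cost $\tilde O\big(\text{Cost}+(N^2A)^{1/3}(T\,\text{Cost})^{2/3}\big)$;*
3. *time $\tilde O\big(\text{Cost}+NA^{1/3}(T\,\text{Cost})^{2/3}+NA^{3/2}T\big)$;*
4. *time $\tilde O\big(\text{Cost}+\sqrt{NA\,\text{Cost}}\;T\big)$.*

In both corollaries below, $\epsilon\in(0,1)$, costs are summed over all players, and the success probability is at least $1-\delta$.

### 6.1 SOCIAL WELFARE

The regrets sum to at most $\tilde O(N^{3/2})$. By Lemma 1, a horizon $T=\tilde O(N^{3/2}/\epsilon)$ suffices, and substituting it in Theorem 2 gives the following.

**Corollary 1.** *A weak $\epsilon$-CCE can be found at query cost $\tilde O(N\text{Cost}+N^{8/3}A^{1/3}\text{Cost}^{2/3}/\epsilon^{2/3})$. It can be found in time*
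$$\tilde O\Big(N\text{Cost}+\min\Big\{\frac{N^3\sqrt{A\,\text{Cost}}}\epsilon,\ \frac{N^3A^{1/3}\text{Cost}^{2/3}}{\epsilon^{2/3}}+\frac{N^{7/2}A^{3/2}}\epsilon\Big\}\Big).$$

The term $N\text{Cost}$ is the price of one exact loss vector per player, which the algorithm of (ZKL23) also pays.

### 6.2 INDIVIDUAL REGRET

For a strong equilibrium, $T=\tilde O(\sqrt N/\epsilon)$ suffices.

**Corollary 2.** *For any $K\ge2$, a strong $\epsilon$-CCE can be found with $NK$ exact queries and $\tilde O(N^4A/(K\epsilon)^2)$ pure queries. It can be found at query cost*
$$\tilde O\big(N\text{Cost}+N^2A^{1/3}\text{Cost}^{2/3}/\epsilon^{2/3}\big).$$
*It can be found in time*
$$\tilde O\Big(N\text{Cost}+\min\Big\{\frac{N^2\sqrt{A\,\text{Cost}}}\epsilon,\ \frac{N^{7/3}A^{1/3}\text{Cost}^{2/3}}{\epsilon^{2/3}}+\frac{N^{5/2}A^{3/2}}\epsilon\Big\}\Big).$$

### 6.3 ADVERSARIAL REGRET

A player can test whether the opponents obey the conclusion of Theorem 1(a). After the first round in which one does not, it switches to Hedge with feedback $F_i(\cdot,a_{-i})$, where $a\sim P_{\sigma^t}$. The switch never occurs in self-play.

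**Lemma 7.** *With this safeguard, $R_i(T)=O\big(\sqrt NL^7\log^2A+\sqrt{T\log(A/\delta)}\big)$ with probability at least $1-2\delta$ against arbitrary adaptive opponents.*

## 7 CONCLUSION

Tracking a sampled Jacobian lets the players of a general game keep polylogarithmic regret at a query cost that is sublinear in the number of rounds. We have not proved a matching lower bound, and we have not optimized the logarithms. It also remains open whether the arithmetic term $A^{3/2}/\epsilon$ can be reduced, and whether the method extends to extensive-form games.

## A PROOF

### A.1 USEFUL LEMMAS

The following facts come from binary expansion.

- **(T1)** The nonzero terms of $t,t^-,t^{--},\dots$ are exactly the $s\ge1$ with $s\le t<s^+$. There are at most $L-1$ of them, and each has $n_s\ge n_t$.
- **(T2)** The blocks $(s^-,s]$ with $s^+=t$ partition $(t^-,t-1]$. There are at most $L-1$ of them.
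- **(T3)** Blocks of equal length are disjoint, so $\sum_tn_t\le LT$. Each $s$ equals $t^-$ for at most $L$ values of $t$. Also $\sum_{s\le t<s^+}n_t^2\le2n_s^2$ for each fixed $s\ge1$.

The next lemma is a chaining argument of Rademacher–Menshov type.

**Lemma 8.** *If $J\subset(-\infty,T]$ consists of $2^k$ consecutive integers and $k\le L$, then $\omega_j(J)\le L\sum_{t\in J}\mu_j^t$.*

*Proof.* Fix an action $a$ and put $\phi_t=\sqrt{\sigma_j^t(a)}$. Bisect $J$ repeatedly. By Cauchy–Schwarz, the mean of $\phi$ over a piece of length $2^{l+1}$ differs from its mean over either half by at most $c_l/2$, where $c_l^2=2^{-l}\sum_{t\in J}(\phi_t-\phi_{t-2^l})^2$. Each $\phi_t$ with $t\in J$ is therefore within $\frac12\sum_{l<k}c_l$ of the mean over $J$. So $o_j(a)^2\le L\sum_{l<k}c_l^2$. Sum over $a$. □

Define
$$W_t=[t^-,\min\{t^+,T\}],\quad w_{j,t}=\omega_j(W_t),\quad w_t=\sum_jw_{j,t},\quad v_t=\sqrt{w_t}+\sqrt{w_{t^-}},$$
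with $w_0=D_0=0$. Any two averages of player $j$'s strategies from $W_t$ are at distance at most $\sqrt{w_{j,t}}$, because each coordinate of an average lies between its extreme values on $W_t$.

**Lemma 9.** *Under stable play, $D_t\le v_t$ and*
$$\sum_tw_{j,t}\le E,\qquad\sum_tv_t^2\le4LNE,\qquad\sum_t\Omega_t\le LNE.$$

*Proof.* The triangle inequality through $\sigma^{t^-}$ gives $D_t\le v_t$.

For $t<T$, enclose $W_t$ in $(t^+-4n_t,t^+]$, and enclose $W_T$ in $(-T,T]$. For each of the $L$ values of $n_t$, these intervals cover every integer at most twice. Since $\mu_j^t=0$ for $t\le0$, Lemma 8 gives $\sum_tw_{j,t}\le2L^2\cdot2M=E$.

The other two bounds follow from (T3), using $v_t^2\le2w_t+2w_{t^-}$ and $\theta_s\le w_s$. □

### A.2 PROOF OF THEOREM 1

*(a)* The update preserves full support. One round increases $\Gamma$ by at most 4, so $\Gamma\le6H+4$ in each phase. The terms of $\mu_i^t$ agree with those of $\Gamma$ unless they look back past the start of the phase. For each $l$ there are at most $2^l$ such terms, each at most $2\cdot2^{-l}$. A phase therefore contributes at most $6H+4+2L$. The final uniform stretch contributes at most $2L$ for the same reason. The total is at most $M$.

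*(b)* Fix a phase and use its local numbering. Put $e^k=g^k-g^{k-1}$ and $\tilde g^k=g^{k-1}+e^{k-1}$. The optimality condition and the three-point identity give
$$\tau_r\langle\tilde g^k,x^k-u\rangle=\sum_l2^{-l}\big[\mathrm{KL}(u\|x^{k-2^l})-\mathrm{KL}(u\|x^k)-\mathrm{KL}(x^k\|x^{k-2^l})\big].$$
Sum over $k\le n$. For each $l$, the first two terms telescope to at most $2^l\log A$. By (1),
$$\tau_r\sum_{k=1}^n\langle\tilde g^k,x^k-u\rangle\le L\log A-\Gamma_n.$$

Since $g^k-\tilde g^k=e^k-e^{k-1}$ and $e^0=0$,
$$\sum_{k=1}^n\langle g^k-\tilde g^k,x^k-u\rangle=\langle e^n,x^n-u\rangle+\sum_{k=1}^{n-1}\langle e^k,x^k-x^{k+1}\rangle.$$
By (3), $\tau_r\|e^k\|_\infty\le1/4$ and $\sum_k\|e^k\|_{(x^k)}^2\le2G^2$. In particular $\tau_r\langle e^n,x^n-u\rangle\le1/2$. By (2),
$$\tau_r\langle e^k,x^k-x^{k+1}\rangle\le4\tau_r^2\|e^k\|_{(x^k)}^2+\tfrac12d(x^k,x^{k+1})^2.$$
Adding these estimates yields
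$$\tau_r\sum_{k=1}^n\langle g^k,x^k-u\rangle\le L\log A+\tfrac12+\tfrac18-\tfrac12\Gamma_n\le H-\tfrac12\Gamma_n.$$

Thus any initial part of phase $r$ has regret at most $H/\tau_r$. A completed phase has regret at most $-2H/\tau_r=-H/\tau_{r+1}$, which pays for the next phase. Phase $L-1$ cannot be completed: its regret would be at most $-16GHT$, whereas each round contributes at least $-2G$. The total regret is therefore always at most $H/\tau_0=8GH$. □

## B MISSING PROOFS

*Proof of Lemma 2.* If $V\le\rho^2$, return zero, since $\|\mathbb EX\|^2\le\|\mathbb EX^\top X\|\le V$. Otherwise let $c=2V/\rho$, and return the average of $n$ copies of $X'=X\mathbf 1\{\|X\|\le c\}$.

For unit vectors $u,v$, rank one implies $\|X\|\,|u^\top Xv|=\|X^\top u\|_2\|Xv\|_2$. Cauchy–Schwarz then gives $\|\mathbb EX-\mathbb EX'\|\le V/c=\rho/2$.

We use the matrix Bernstein inequality (Tro15, Corollary 6.2.1). If $\|X'\|\le c$ and both second-moment matrices of $X'$ have norm at most $V$, then an average of $n$ copies deviates from its mean by at least $s$ with probability at most
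$$(m_1+m_2)\exp\Big(-\frac{ns^2/2}{V+2cs/3}\Big).$$
Take $s=\rho/2$ and $n=\lceil14V\rho^{-2}\log((m_1+m_2)/\beta)\rceil$. □

*Proof of Lemma 3.* (a) Draw $a\sim(P_x+P_y)/2$ and set $Z=2(P_y-P_x)(a)/(P_x+P_y)(a)$. Then $|Z|\le2$, and $\mathbb EZ^2\le4D^2$ by (1).

For the other parts, fix a reference profile $q$. Given a profile $x$, let $r_j=x_j/q_j-1$, $\chi_j=\mathbb E_{q_j}r_j^2$ and $\chi=\sum_j\chi_j$. Define $h_x$ by
$$P_x/P_q=\prod_j(1+r_j)=1+\sum_jr_j+h_x.$$
Under $P_q$ the $r_j$ are independent and centered, so distinct products of them are orthogonal. If $\chi\le1$, then
$$\mathbb E_{P_q}h_x^2=\prod_j(1+\chi_j)-1-\chi\le e^\chi-1-\chi\le\chi^2.\tag{7}$$

(b) Take $q=m$. By (1), both $x$ and $y$ have $\chi\le D^2$. Since $\nu_{x,y}=P_m\cdot(h_y-h_x)$, draw $a\sim P_m$ and set $Z=h_y(a)-h_x(a)$. Then (7) gives $\mathbb EZ^2\le4D^4$.

(c) Write $\omega=\omega(J)$ and $\omega_j=\omega_j(J)$, and draw $t$ uniformly from $J$. If $\omega>1/6$, use (a) for $P_{\sigma^t}-P_{\bar\sigma}$. Its second moment is at most $4\le144\min\{1,\omega\}^2$.

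Otherwise put $\tilde q_j=\bar\sigma_j+o_j^2$ and $q_j=\tilde q_j/(1+\omega_j)$. Let $x$ be $\bar\sigma$ or any $\sigma^t$ with $t\in J$. From $|\sqrt{x_j}-\sqrt{\bar\sigma_j}|\le o_j$ we get
$$|x_j-\tilde q_j|\le o_j(2\sqrt{\bar\sigma_j}+o_j)\le o_j\sqrt{5\tilde q_j}.$$
The variance $\chi_j$ of $x_j/q_j$ is at most its second moment about $1+\omega_j$. Hence
$$\chi_j\le(1+\omega_j)\sum_a\frac{(x_j-\tilde q_j)^2}{\tilde q_j}\le5(1+\omega_j)\omega_j\le6\omega_j.$$
Draw $a\sim P_q$ independently of $t$, and set $Z=h_{\sigma^t}(a)-h_{\bar\sigma}(a)$. The linear terms cancel on averaging over $t$, so this pair samples the required measure. By (7), $\mathbb EZ^2\le(12\omega)^2$. □

*Proof of Lemma 5.* The algorithm makes at most $(3A+1)T+1\le4AT$ scalar or matrix estimates. Given the past, each fails with probability at most $\beta$. So all of them succeed with probability at least $1-\delta/N$. The rest of the proof is deterministic on this event. Put $Y=LNE$.

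*Step 1: increments.* For $n_s<\lambda$, let $e_s=f_s-f_{s^-}-F(P_{\bar\sigma^s}-P_{\bar\sigma^{s^-}})$. We claim that
$$\|e_s\|_\infty\le2/n_s,\qquad\|e_s\|_{(m_i^s)}\le3D_s/n_s.\tag{8}$$
This is immediate under rule 2(b).

Under rule 2(c), $\hat B_s$ is a sum of at most $L$ estimates by (T1). So $\|\hat B_s-B(m^s)\|\le1/\lambda\le\rho$. This bound covers every direction, including directions that depend on earlier samples. By (4), the error of $p$ before clipping is at most $2\rho D_s+\rho D_s$ in the norm $\|\cdot\|_{(m_i^s)}$. The true increment lies in the clipping box. Clipping therefore increases no coordinate's error, and it leaves each error at most $2\rho$. This proves (8).

If $s\le t<s^+$, the triangle inequality through $\bar\sigma_i^s$ gives $d(m_i^s,\sigma_i^t)\le D_s+\sqrt{w_s}\le2v_s$. By (2) and (8),
$$\|e_s\|_{(\sigma_i^t)}\le7v_s/n_s.\tag{9}$$

*Step 2: blocks.* Let $\xi_t=\hat S_t-S_t$. By (6) and (T1),
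$$\xi_t=\alpha_t+n_t\sum_{s:\ s\le t<s^+,\ n_s<\lambda}e_s,\qquad\|\alpha_t\|_\infty\le\sqrt{\Omega_t},$$
where $\alpha_t$ is the error of the estimate in line 3. The sum is empty when $n_t\ge\lambda$, in which case all $f_s$ with $s\in U_t$ are exact. Using (8), (9), (T3) and Lemma 9, we obtain
$$\|\xi_t\|_\infty\le\sqrt Y+2L=O(\sqrt Y),\qquad\sum_t\|\xi_t\|_{(\sigma_i^t)}^2\le2Y+196L\sum_sv_s^2=O(LY).\tag{10}$$

*Step 3: condition (3).* By (T2),
$$z^t:=g^t-\ell^t=\xi_t-\sum_{s:\,s^+=t}\xi_s.$$
This has at most $L$ terms, so $\|z^t\|_\infty=O(L\sqrt Y)$. For $s<T$, both $d(\sigma_i^s,\sigma_i^{s^+})^2$ and $d(\sigma_i^s,\sigma_i^{s+1})^2$ are at most $w_{i,s}$, and $\sum_sw_{i,s}\le E$. Hence (2), (10) and Cauchy–Schwarz give, in turn,
$$\sum_{s<T}\|\xi_s\|_{(\sigma_i^{s^+})}^2=O(YE),\quad\sum_t\|z^t\|_{(\sigma_i^t)}^2=O(LYE),\quad\sum_{t<T}\|z^t\|_{(\sigma_i^{t+1})}^2=O(L^2YE).$$
By (1), $\sum_{t\ge2}\|\ell^t-\ell^{t-1}\|_\infty^2\le\sum_tw_t\le NE$. So (3) holds when $G^2$ is a sufficiently large absolute multiple of $L^2YE=L^3E^2N$.

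*Step 4: cumulative error.* Regrouping gives
$$\sum_{t=1}^n\langle z^t,\sigma_i^t-u\rangle=\sum_{s:\,s^+\le n}\langle\xi_s,\sigma_i^s-\sigma_i^{s^+}\rangle+\sum_{s:\,s\le n<s^+}\langle\xi_s,\sigma_i^s-u\rangle.$$
By (2), (10) and Cauchy–Schwarz, the first sum has magnitude $O(\sqrt{LYE}+E\sqrt Y)$. By (T1), the second has magnitude $O(L\sqrt Y)$. Since $L\le E$, the total is $O(E\sqrt Y)=O(\sqrt{LN}E^{3/2})$. □

*Proof of Lemma 6.* Exact queries occur at time 0 and at positive multiples of $\lambda$. We count samples using Lemmas 2–4 and 9. The counts hold whether or not the estimates succeed.

- *Initialization and line 1.* The triangle inequality through $\bar\sigma^{t^-}$ gives $d(m^t,m^{t^-})\le D_t+D_{t^-}$. By (T3), the squares of these distances sum to $\tilde O(N)$. So there are $\tilde O(N^2A\lambda^2)$ matrix samples.
- *Line 2 with $n_t<\kappa$.* Such a round uses $\tilde O(n_t^2)$ vector samples, and $\sum_{t:n_t<\kappa}n_t^2=(\kappa-1)T/2$.
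- *Line 2 with $\kappa\le n_t<\lambda$.* Both applicable rules use $\tilde O(\lambda^2D_t^2)$ vector samples. The total is $\tilde O(N\lambda^2)$.
- *Line 3.* A round uses $\tilde O(b_t^2\Omega_t)$ vector samples. The total is $\tilde O(N\lambda^2)$. It is also $\tilde O(\lambda T)$, because $\Omega_t\le n_t/b_t$.

A matrix sample uses one pure query and a vector sample at most $A$, which gives the query count. If $\kappa=\lambda$, the first and third items do not occur. If $\lambda=1$, the second does not occur either, and every $\Omega_t$ is zero.

Averages, oscillations, vector sums and cumulative probability tables take $\tilde O(NAn_t)$ time in round $t$, hence $\tilde O(NAT)$ overall. Given the tables, drawing a profile and computing its weights takes $\tilde O(N)$ time. Here the products $P^{ij}$ are obtained from the full product by division. So a matrix sample, which has at most $N-1$ nonzero entries, takes $\tilde O(N)$ time, and a vector sample takes $\tilde O(NA)$.

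Finally, if $\kappa<\lambda$, copying and multiplying the $O(T/\kappa)$ matrices $\hat B_t$ takes $O(NA^2)$ time each. Adding these terms proves the time bound. □

*Proof of Theorem 2.* Self-play is stable by Theorem 1(a). By a union bound, the conclusions of Lemma 5 hold for all players with probability at least $1-\delta$. Theorem 1(b) then gives
$$R_i(n)\le8GH+O(\sqrt{LN}E^{3/2}).$$
Since $H=O(L\log A)$ and $E=O(L^4\log A)$, the regret bound follows.

The budgets come from Lemma 6, since Algorithm 1 adds only $\tilde O(AT)$ time. Below, to *round* a number means to take the nearest power of two in $[1,T]$.

1. Take $\kappa=1$ and the smallest $\lambda$ with $T/\lambda\le K-1$. Either $\lambda=1$ and there are no pure queries, or $\lambda\le4T/K$.
2. Take $\kappa=1$, and obtain $\lambda$ by rounding $(T\,\text{Cost}/(N^2A))^{1/3}$.
3. Obtain $\lambda$ by rounding $(T\,\text{Cost}/(N^3A))^{1/3}$, and $\kappa$ by rounding $\min\{\lambda,\sqrt A\}$.
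4. Obtain $\kappa=\lambda$ by rounding $\sqrt{\text{Cost}/(NA)}$, which is at least 1.

In items 2 and 3, the choice balances $T\,\text{Cost}/\lambda$ against the term in $\lambda^2$. If the unrounded value exceeds $T$, both terms are $O(\text{Cost})$. If it is below 1, then $\kappa=\lambda=1$, the term in $\lambda^2$ is absent, and $T\,\text{Cost}$ is below the balanced value. □

*Proof of Lemma 7.* Let $t_0$ be the first round in which the test fails, or $T+1$ if there is none. Consider modified opponents who behave identically before $t_0$ and play uniformly from $t_0$ on, and let player $i$ continue Algorithms 1 and 2 against them. As in the proof of Theorem 1(a), each modified opponent has total movement at most $M+2L\le2M$, so this play is stable. Lemma 5 and Theorem 1(b) therefore bound $R_i(t_0-1)$ as in Theorem 2, with probability at least $1-\delta$.

Round $t_0$ adds at most 1. Afterwards Hedge has regret $O(\sqrt{T\log A})$ on the sampled losses. Azuma's inequality and a union bound over actions show that, with probability at least $1-\delta$, its true regret is larger by at most $O(\sqrt{T\log(A/\delta)})$. □
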